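# A Sharp Sobolev Threshold for Non-Free Metaplectic Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the output norms in which metaplectic neural operators are universal on all bounded Lipschitz domains when their transforms need not be free. Let $S_1,\dots,S_J$ be symplectic matrices with upper right blocks $B_j$. Let $\beta$ be the supremum of $\sum_j\alpha_j$ over nonnegative weights satisfying $\sum_j\alpha_j\dim(E\cap\ker B_j)\le\dim E$ for every subspace $E\subset\mathbb R^d$. Universality with $H^r$ outputs holds on every such domain if and only if the kernels have trivial intersection and $2r\le\beta$. With $C^r$ outputs it holds if and only if one of the matrices is free. Up to and including the threshold, one prescribed symbol atom per transform suffices. Beyond it, there is a domain on which no depth, width or choice of symbols approximates the spatial average. For Fourier transforms along the coordinate axes, the last admissible space is $H^1$ in dimension two and $H^{3/4}$ in dimension three. The proof combines an exact fibre integration identity and a Brascamp–Lieb inequality with a construction of Cantor sets in Lipschitz boundaries.

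## 1 Introduction

Neural operators are used to learn solution maps of partial differential equations, and the relevant error is often an energy norm or another norm involving derivatives. Such a norm detects small subsets of the boundary that $L^2$ ignores. This paper shows that these subsets can decide whether an architecture is universal, and computes the Sobolev order at which they begin to do so.

We work with the metaplectic neural operators (MpNOs) of Abdeljawad and Rezoug [1]. On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, their nonlocal branches are
$$
\mathcal K_{S,P}=\mathsf R_\Omega\widehat S^{-1}M_P\widehat S\,\mathsf E_\Omega,
\qquad
S=\begin{pmatrix}A&B\\ C&D\end{pmatrix}\in\operatorname{Sp}(2d,\mathbb R).
$$
Here $\mathsf E_\Omega$ is zero extension, $\mathsf R_\Omega$ is restriction, $\widehat S$ is a metaplectic operator, and $M_P$ multiplies by a bounded symbol. If $S$ is free, that is, if $B$ is invertible, [1] proves universality on every such domain in every integer-order $H^r$ and $C^r$ output norm.

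Partial Fourier transforms are not free. We therefore ask: *for an arbitrary finite family of transforms, how many derivatives of the output can be controlled on every Lipschitz domain?*

For $\mathcal S=(S_1,\dots,S_J)$ put $N_j=\ker B_j$ and
$$
\beta(\mathcal S)=\sup\Big\{\sum_j\alpha_j:\ \alpha_j\ge0,\ \ \sum_j\alpha_j\dim(E\cap N_j)\le\dim E\ \text{ for all subspaces }E\subset\mathbb R^d\Big\}.\tag{1}
$$
Our main result, Theorem 3.2, states that for real $r\ge0$, universality in $H^r$ holds on every bounded Lipschitz domain if and only if
$$
\bigcap_jN_j=\{0\}\qquad\text{and}\qquad 2r\le\beta(\mathcal S).
$$
The first condition says that information can travel in every direction, and its necessity is elementary. The content of the theorem is the second condition. A free matrix gives $\beta=\infty$, in agreement with [1]. Otherwise $\beta$ is a rational number in $[1,d]$.

The approximants use one fixed atom per transform, the coordinates, and one further positional feature. Their depth may depend on the target and the accuracy. No $L^\infty$ bound on the inputs is needed. The negative statement allows arbitrary bounded symbols and positional features.

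The proof starts from the fact that the $j$th branch acts separately on each fibre $x+N_j^\perp$. Call a boundary point *blind* if all its fibres miss $\Omega$. We show that any continuous functional of the input can be delivered, smoothly up to the boundary, to every point that is not blind. The Lipschitz condition forces the projection of the blind set onto each $N_j$ to have codimension at least one. A Brascamp–Lieb inequality then shows that the blind set has codimension at least $\beta$, so it is negligible in $H^{\beta/2}$. Conversely, the linear program dual to (1) yields a domain whose boundary contains a self-similar set, of codimension arbitrarily close to $\beta$, that no finite network can reach.

Transforms with $\operatorname{rank}B_j\le k$, where $1\le k<d$, illustrate the result. The best threshold available to them is exactly
$$
r=\frac{d}{2(d-k)}.
$$
Thus gradients can be controlled on all Lipschitz domains only if some transform involves at least half of the variables. In $\mathbb R^3$, every finite family of one-dimensional transforms fails on some Lipschitz domain to approximate the Neumann solution operator in the energy norm. In contrast, on $C^1$ domains the first condition alone gives universality in all the norms considered.

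### 1.1 Related work

The closest result is [1], from which we take the architecture. Proposition 2.5 extends its chirp-conjugated averaging identity to singular $B$. Encoding an input by integrals of local features is the method of Lanthaler, Li and Stuart [10]. It also underlies the recent universality theorem for fixed reduced bases in [16]. Sobolev universality of Fourier neural operators was proved in [9]. In all these works one branch connects the whole domain, so no blind set arises. Factorized Fourier neural operators [15] use transforms along single coordinate axes. Our results concern such transforms when, as in [1], the hidden states live on $\Omega$. We know of no earlier determination of a critical output regularity for these architectures.

Metaplectic operators with singular blocks are classical; see [5, 8], and [4] for the role of $\ker B$ in uncertainty principles. A probabilistic relative of our boundary obstruction is due to Roberts and Rosenthal [14]. They showed that the Gibbs sampler, which moves along coordinate lines, is uniformly ergodic on smooth regions but need not be on irregular ones.

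Several tools are borrowed. Null sets for Sobolev spaces belong to classical potential theory [2], and the local Brascamp–Lieb inequality is from [3]. Turning a dual Brascamp–Lieb solution into a flag of subspaces is an uncrossing argument, used for discrete inequalities in [7]. Sets of integer combinations of monomials, and self-similar measures built from them, appear in interference alignment [12, 17].

### 1.2 Organization of the paper

Section 2 fixes the setting and proves the auxiliary results for both directions. Section 3 gives a criterion for a fixed domain, the main theorem, and two consequences.

## 2 Preliminaries and non-free metaplectic neural operators

A domain is a nonempty connected open set, and $\Omega$ always denotes a bounded Lipschitz domain. We write $\mathbb B(x,t)$ for an open ball and $F_\varepsilon$ for the open $\varepsilon$-neighbourhood of a set $F$. The family $\mathcal S$ is fixed. We put $V_j=N_j^\perp=\operatorname{Ran}B_j^{\mathsf T}$ and let $\Pi_j$ be the orthogonal projection onto $N_j$.

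### 2.1 Function spaces and null sets

The input space $X$ is $C^s(\overline\Omega;\mathbb R^{d_a})$ or $H^s(\Omega;\mathbb R^{d_a})$, with $s\in\mathbb N_0$. The output space $Y$ is $H^r(\Omega;\mathbb R^{d_u})$ with real $r\ge0$, or $C^r(\overline\Omega;\mathbb R^{d_u})$ with $r\in\mathbb N_0$. The space $H^r(\Omega)$ consists of restrictions from $H^r(\mathbb R^d)$ and carries the quotient norm. A function outside $Y$ has infinite $Y$-norm.

We use three standard properties of Lipschitz domains. Restrictions of test functions on $\mathbb R^d$ are dense in $Y$. The space $W^{n,\infty}$ embeds in $Y$ for integers $n>r$. Finally, $\overline\Omega$ is covered by finitely many open sets $O$, each having a unit vector $e$ and constants $\kappa,t_0>0$ with
$$
\mathbb B(x+te,\kappa t)\subset\Omega\qquad(x\in O\cap\overline\Omega,\ 0<t<t_0).\tag{2}
$$

**Definition 2.1 (Null set).** A compact set $F$ is *$r$-null* if it supports no nonzero element of $H^{-r}(\mathbb R^d)$. By the Hahn–Banach theorem, this means that $C_c^\infty(\mathbb R^d\setminus F)$ is dense in $H^r(\mathbb R^d)$.

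**Lemma 2.2 (Two standard tests).** *Let $F$ be compact and $r\ge0$.*

(i) *If $|F_\varepsilon|\le C\varepsilon^b$ for some $b>0$ and all $0<\varepsilon<1$, then $F$ is $r$-null whenever $2r\le b$.*

(ii) *If a probability measure $\mu$ on $F$ satisfies $\mu(\mathbb B(x,t))\le Ct^\delta$ for all $x,t$, then $\mu\in H^{-r}(\mathbb R^d)$ whenever $2r>d-\delta$.*

*Proof.* (i) Mollify the indicator of $F_{\varepsilon/2}$ at scale $\varepsilon/4$. The result $\chi_\varepsilon$ equals one near $F$ and vanishes outside $F_\varepsilon$. For a test function $f$ we have $\|\chi_\varepsilon f\|_{H^k}\le C_{k,f}\,\varepsilon^{b/2-k}$ for integers $k\ge0$, and by interpolation for real $k\ge0$. Hence $\chi_\varepsilon f$ is bounded in $H^r$ and tends to zero in $L^2$. It follows that $(1-\chi_\varepsilon)f\to f$ weakly in $H^r$. Weak and norm closures of a subspace coincide.

(ii) For $g_R(x)=R^de^{-\pi R^2|x|^2}$ we have $\|\mu*g_R\|_{1}=1$ and $\|\mu*g_R\|_\infty\le CR^{d-\delta}$. Plancherel's theorem gives $\int_{|\xi|\le R}|\widehat\mu|^2\le CR^{d-\delta}$. Now sum over dyadic annuli. ∎

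### 2.2 Bounded-domain metaplectic multipliers

Let $\mathsf U(h,\xi)f(x)=e^{2\pi i\xi\cdot(x-h/2)}f(x-h)$. For each symplectic $S$ there is a unitary operator $\widehat S$, unique up to a phase, with $\widehat S\,\mathsf U(z)\widehat S^{-1}=\mathsf U(Sz)$; see [8, Chapter 4]. For free $S$ it is the transform used in [1].

Multiplication by $e_\zeta(\eta)=e^{2\pi i\zeta\cdot\eta}$ is $\mathsf U(0,\zeta)$, and $S^{-1}(0,\zeta)=(-B^{\mathsf T}\zeta,A^{\mathsf T}\zeta)$. Therefore
$$
\widehat S^{-1}M_{e_\zeta}\widehat Sf(x)=e^{2\pi iA^{\mathsf T}\zeta\cdot(x+B^{\mathsf T}\zeta/2)}f(x+B^{\mathsf T}\zeta).\tag{3}
$$

**Lemma 2.3 (Fibrewise action).** *Let $P$ be a bounded measurable matrix symbol and $G\subset N_j$ a Borel set. If $v$ vanishes almost everywhere on $\Omega\cap\Pi_j^{-1}G$, then so does $\mathcal K_{S_j,P}v$.*

*Proof.* For $S=S_j$, the operator (3) commutes with multiplication by the indicator of $\Pi_j^{-1}G$. The span of the $e_\zeta$ is weak-\* dense in $L^\infty$, and $P\mapsto M_P$ is continuous from the weak-\* topology to the weak operator topology. So the commutation holds for each entry of $P$. It is preserved by zero extension and restriction. ∎

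### 2.3 Activation and network classes

As in [1], the activation $\sigma:\mathbb R\to\mathbb R$ is smooth, globally Lipschitz and not a polynomial. It acts separately on the real and imaginary parts of each complex channel.

**Definition 2.4 (MpNO over $\mathcal S$).** Let $p$ be a finite vector of smooth positional features on $\overline\Omega$. An MpNO over $\mathcal S$ is a map $\mathcal N=\mathcal Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ\mathcal R$ with
$$
\mathcal L_\ell(v)=\sigma\Big(\mathsf W_\ell v+b_\ell+\sum_{j=1}^J\mathcal K_{S_j,P_{\ell,j}}v\Big).
$$
The $\mathsf W_\ell$ are real-linear maps of the channels, the $b_\ell$ are affine functions of $p$, and the $P_{\ell,j}$ are bounded matrix symbols. The maps $\mathcal R$ and $\mathcal Q$ apply finite neural networks pointwise to their argument and to $p$. The last layer of $\mathcal R$ is activated, and that of $\mathcal Q$ is affine.

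We call $\mathcal S$ *$Y$-universal on $\Omega$* if, for every continuous $\mathcal G:X\to Y$, compact $K\subset X$ and $\varepsilon>0$, some MpNO over $\mathcal S$ satisfies $\sup_{a\in K}\|\mathcal G(a)-\mathcal N(a)\|_Y<\varepsilon$.

### 2.4 Exact fibre integration branch

Define
$$
\mathcal I_jv(x)=\int_{V_j}(\mathsf E_\Omega v)(x+h)\,dh .
$$
An integral over the zero subspace means evaluation at $h=0$.

**Proposition 2.5 (Chirp-conjugated fibre integration).** *For each $j$ there are a bounded scalar symbol $\rho_j$ and a real symmetric matrix $Q_j$ such that, with $\gamma_j(x)=e^{\pi ix\cdot Q_jx}$,*
$$
\mathcal K_jv:=\mathcal K_{S_j,\rho_j}v=\overline{\gamma_j}\,\mathcal I_j(\gamma_jv)\qquad(v\in L^2(\Omega;\mathbb C)).
$$

*Proof.* We omit the index $j$. Choose a linear map $\zeta:V\to\mathbb R^d$ with $B^{\mathsf T}\zeta(h)=h$. Since $AB^{\mathsf T}$ is symmetric, so is the form
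$$
(h,h')\mapsto A^{\mathsf T}\zeta(h)\cdot h'=\zeta(h)\cdot AB^{\mathsf T}\zeta(h')
$$
on $V$. Hence $A^{\mathsf T}\zeta:V\to\mathbb R^d$ extends to a symmetric matrix $Q$. At $\zeta(h)$, the right side of (3) equals $\overline{\gamma(x)}\gamma(x+h)f(x+h)$.

Take $\chi\in C_c^\infty(V)$ equal to one for $|h|\le\operatorname{diam}\Omega$, and set $\rho=\int_V\chi(h)e_{\zeta(h)}\,dh$. Integrating (3) against $\chi$ proves the identity, because $\chi(h)=1$ whenever $x$ and $x+h$ lie in $\Omega$. ∎

Fix a function $\omega$ that is positive on $\Omega$ and is the sum of a series of nonnegative elements of $C_c^\infty(\Omega)$ converging in every $C^n(\mathbb R^d)$. We call an MpNO *reduced* if $p=(x,\omega)$ and each $P_{\ell,j}$ is a constant matrix times $\rho_j$. These atoms and features depend only on $\mathcal S$ and $\Omega$.

### 2.5 Auxiliary results for the universality proof

The *blind set* is the compact set
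$$
Z=\overline\Omega\setminus\bigcup_j(\Omega+V_j)\subset\partial\Omega .
$$
In this subsection, fix a compact set $K\subset X$ and an integer $n>r$.

#### 2.5.1 Operations available to reduced networks

Since $\sigma$ is not affine, $\tau(t)=\sigma(t+b_*)-\sigma(t)$ is nonconstant for some $b_*$. It is smooth, Lipschitz and bounded, so it is not a polynomial. By [13, Theorem 4.1], linear combinations of the functions $y\mapsto\tau(\xi\cdot y+t)$ approximate any smooth function on $\mathbb R^m$ locally uniformly, together with any fixed number of derivatives.

We define real vector spaces of maps $K\to L^2(\Omega)$. Let $\mathcal P_0$ consist of the affine functions of $(a(x),x,\omega(x))$, and put
$$
\mathcal H_\ell=\operatorname{span}\{\tau(u):u\in\mathcal P_\ell\},\qquad
\mathcal P_{\ell+1}=\mathcal H_\ell+\operatorname{span}\{1,x_1,\dots,x_d,\omega\}+\sum_j\operatorname{Re}\mathcal K_j(\mathcal H_\ell+i\mathcal H_\ell).
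$$
Any finitely many elements of $\mathcal H_\ell$ are complex-linear combinations of the channels of one reduced network after $\ell$ hidden layers. Indeed, by induction, each required $u\in\mathcal P_\ell$ is the real part of an admissible preactivation (of a one-layer lifting when $\ell=0$). Use this preactivation in two channels and add the real bias $b_*$ to one of them. In the difference of the activated channels the imaginary parts cancel, leaving $\tau(u)$. In particular, for $\ell\ge1$, every element of $\mathcal H_\ell^{d_u}$ is a reduced MpNO.

A non-free branch smooths only in some directions. For a subspace $W\subset\mathbb R^d$, let $\mathcal B_W$ be the space of functions in $L^\infty(\Omega)$ whose weak derivatives along $W$ of order at most $n$ are bounded, with the natural norm $\|\cdot\|_W$. The chain rule holds in $\mathcal B_W$, by local mollification. Consequently, for smooth $F$ and for $u$ in a bounded subset of $\mathcal B_W^m$, the function $F(u)\in\mathcal B_W$ is Lipschitz in $u$, and its norm is bounded by a constant times the $C^n$ norm of $F$ on a fixed ball.

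Let $\mathcal A_W$ be the closure, in the space $\ell^\infty(K;\mathcal B_W)$ of bounded maps, of those elements of $\bigcup_{\ell\ge1}\mathcal P_\ell$ that belong to this space. Write $\mathcal A=\mathcal A_{\mathbb R^d}$.

**Lemma 2.6 (Closure properties).**

(i) *If $u\in\mathcal A_W^m$ and $F\in C^\infty(\mathbb R^{m+d})$, then $F(u,x)\in\mathcal A_W$.*

(ii) *Every element of $\mathcal A^{d_u}$ is a limit of reduced MpNOs in $Y$, uniformly on $K$.*

(iii) *If $u\in\mathcal A_W$ and $\phi\in C_c^\infty(\Omega)$, then $\mathcal I_j(\phi u)\in\mathcal A_{W+V_j}$.*

*Proof.* Let a superscript $b$ denote intersection with $\ell^\infty(K;\mathcal B_W)$, and let $\ell\ge1$. The approximation property of $\tau$ shows that a smooth function of finitely many elements of $\mathcal P_\ell^b$ lies in the closure of $\mathcal H_\ell^b$. In particular,
$$
\overline{\mathcal P_\ell^b}\subset\overline{\mathcal H_\ell^b}\subset\overline{\mathcal P_{\ell+1}^b}.
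$$
Thus finitely many elements of $\mathcal A_W$ can be approximated at a common depth. Continuity of composition gives (i), and the embedding of $W^{n,\infty}$ in $Y$ gives (ii).

For (iii), we first note that
$$
\|\mathcal K_j(\omega w)\|_{W+V_j}\le C\|w\|_W.\tag{4}
$$
Indeed, $\omega$ is a $C^n$ limit of test functions on $\Omega$. So the zero extension of $\gamma_j\omega w$ has $W$-derivatives up to order $n$ bounded by $C\|w\|_W$ on all of $\mathbb R^d$. Fibre integration commutes with these derivatives, and its result is constant along $V_j$. Proposition 2.5 now gives (4).

Let $w\in\mathcal P_\ell^b$. Choose shallow $\tau$-networks $\Phi_k(y,t)$ converging to $yt$ in $C^{n+1}_{\mathrm{loc}}(\mathbb R^2)$. Then
$$
\Phi_k(w,\omega)-\Phi_k(w,0)=\omega w_k,\qquad w_k=\int_0^1\partial_t\Phi_k(w,\theta\omega)\,d\theta .
$$
The left side belongs to $\mathcal H_\ell$, and $w_k\to w$ in $\ell^\infty(K;\mathcal B_W)$. The subtraction makes $\omega$ an exact factor of each approximant, so (4) applies to it. Hence the real and imaginary parts of $\mathcal K_j(\omega w)$ lie in $\mathcal A_{W+V_j}$. By (4) and linearity, the same holds for every $w\in\mathcal A_W+i\mathcal A_W$.

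Finally take $w=\overline{\gamma_j}(\phi/\omega)u$. Then $\mathcal I_j(\phi u)=\gamma_j\mathcal K_j(\omega w)$, and (i) completes the proof. ∎

#### 2.5.2 Encoding and transport

**Proposition 2.7 (Delivery away from the blind set).** *Suppose that $\bigcap_jN_j=\{0\}$. For all $c\in C(K)$ and $\psi\in C_c^\infty(\mathbb R^d\setminus Z)$, the map $c\psi:a\mapsto c(a)\psi|_\Omega$ belongs to $\mathcal A$.*

*Proof.* The hypothesis says that $V_1+\dots+V_J=\mathbb R^d$.

*Step 1: transport.* For $c\in C(K)$, the set $\mathfrak I_c=\{\psi\in C^\infty(\mathbb R^d):c\psi\in\mathcal A\}$ is an ideal, by Lemma 2.6(i). Let $O_c$ be the relatively open subset of $\overline\Omega$ where some member of $\mathfrak I_c$ is nonzero.

Every smooth $\psi$ with $\operatorname{supp}\psi\cap\overline\Omega\subset O_c$ belongs to $\mathfrak I_c$. Indeed, a finite sum of squares of members of $\mathfrak I_c$ is positive on this compact set, and on $\overline\Omega$ the function $\psi$ is a smooth multiple of that sum.

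Given $y\in O_c\cap\Omega$, take a test function $\phi\ge0$ supported in $O_c\cap\Omega$ with $\phi(y)>0$. Lemma 2.6(iii), applied to $u=c\phi$, shows that $\mathcal I_j(\phi^2)\in\mathfrak I_c$. This function is positive on $y+V_j$, so
$$
(y+V_j)\cap\overline\Omega\subset O_c\qquad(y\in O_c\cap\Omega,\ 1\le j\le J).\tag{5}
$$
Since the $V_j$ span, every point sufficiently close to a given $x\in\Omega$ is joined to $x$, inside $\Omega$, by $J$ short steps along $V_1,\dots,V_J$. By (5), $O_c\cap\Omega$ is therefore closed in $\Omega$. If it is nonempty, it equals $\Omega$, and (5) gives $O_c\supset\overline\Omega\setminus Z$. So the conclusion holds for every $c$ with $O_c\cap\Omega\ne\emptyset$.

*Step 2: integration near one point.* Fix $x_0\in\Omega$, write $\mathbb B_\delta=\mathbb B(x_0,\delta)$, and put $W_0=\{0\}$ and $W_j=W_{j-1}+V_j$. We claim that there are radii $\delta_0\ge\dots\ge\delta_J>0$, with $\mathbb B_{\delta_0}\subset\Omega$, having the following property. If $f\in\mathcal A_{\{0\}}$ vanishes outside $\mathbb B_{\delta_j}$ for every input, then some $u_j\in\mathcal A_{W_j}$ agrees on $\mathbb B_{\delta_j}$ with
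$$
U_j(x)=\int_{W_j}f(x+h)\,dh .
$$

For $j=0$, take $u_0=f$. For the induction step, decompose $V_j=V'\oplus V''$ orthogonally, with $V''=V_j\cap W_{j-1}$. Then $W_j$ is the direct sum of $W_{j-1}$ and $V'$. Choose a tensor product $\phi\in C_c^\infty(\mathbb B_{\delta_{j-1}})$ such that $\int_{V''}\phi(y+h)\,dh=1$ for all $y$ near $x_0$. Since $U_{j-1}$ is constant along $V''$,
$$
\mathcal I_j(\phi u_{j-1})(x)=\int_{V'}U_{j-1}(x+h')\int_{V''}\phi(x+h'+h'')\,dh''\,dh'.
$$
Suppose $f$ vanishes outside $\mathbb B_\delta$ and $x\in\mathbb B_\delta$. Only vectors $h'$ with $\operatorname{dist}(h',W_{j-1})\le2\delta$ contribute, and they satisfy $|h'|\le C\delta$. For $\delta$ small, independently of $f$, the inner integral is then one. The result is a fixed positive multiple of $U_j(x)$, so Lemma 2.6(iii) proves the claim.

Now let $\phi\in C_c^\infty(\mathbb B_{\delta_J})$, $\xi\in\mathbb R^{d_a}$ and $t\in\mathbb R$. Since $\tau$ is bounded, $f=\phi\,\tau(\xi\cdot a+t)$ lies in $\mathcal A_{\{0\}}$. The function $U_J$ is the constant
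$$
c(a)=\int_\Omega\phi(y)\,\tau(\xi\cdot a(y)+t)\,dy,\tag{6}
$$
which is continuous in $a$. Multiplying $u_J$ by a test function on $\mathbb B_{\delta_J}$ shows that $x_0\in O_c$.

*Step 3: density.* Let $\mathcal C$ be the set of $c\in C(K)$ for which the conclusion holds. It is a closed subspace containing the constants. It is an algebra, since $cc'\psi=(c\psi)(c'\psi')$ when $\psi'=1$ on $\operatorname{supp}\psi$. By Steps 1 and 2 and a partition of unity, it contains (6) for every $\phi\in C_c^\infty(\Omega)$.

Suppose all these functionals agree at $a$ and $a'$. Then for almost every $y$ we have $\tau(\xi\cdot a(y)+t)=\tau(\xi\cdot a'(y)+t)$ for all rational, hence all real, $\xi$ and $t$. Since $\tau$ is nonconstant, $a(y)=a'(y)$. The Stone–Weierstrass theorem gives $\mathcal C=C(K)$. ∎

#### 2.5.3 The size of the blind set

For the rest of Section 2, assume that no $S_j$ is free. Only finitely many distinct constraints occur in (1). Taking for $E$ a line in $N_j$ gives $\alpha_j\le1$, and taking $E=\mathbb R^d$ gives $\sum_j\alpha_j\le d$. The vector $(1,0,\dots,0)$ is feasible. Thus $\beta=\beta(\mathcal S)$ is attained, is rational, and lies in $[1,d]$.

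We use the local Brascamp–Lieb inequality [3, Theorem 2.2] for indicator functions. Let $\ell_j:\mathbb R^d\to H_j$ be linear surjections onto Euclidean spaces, and let $\alpha_j\in[0,1]$. Suppose that
$$
\sum_j\alpha_j\operatorname{codim}_{H_j}\ell_j(W)\le\operatorname{codim}W\qquad\text{for every subspace }W\subset\mathbb R^d.
$$
Then for every ball $\mathbb B$ there is a constant $C$ such that, for all nonempty bounded open sets $G_j\subset H_j$,
$$
\Big|\mathbb B\cap\bigcap_j\ell_j^{-1}G_j\Big|\le C\prod_j|G_j|^{\alpha_j}.\tag{7}
$$
The codimension of $\Pi_j(E^\perp)$ in $N_j$ is $\dim(E\cap N_j)$. So for $\ell_j=\Pi_j$ the hypothesis is exactly the constraint in (1).

**Proposition 2.8 (Codimension of the blind set).** *There is a constant $C$ with $|Z_\varepsilon|\le C\varepsilon^\beta$ for $0<\varepsilon<1$.*

*Proof.* It suffices to treat a nonempty set $Z'=Z\cap O$, with $O$ as in (2). For $z,z'\in Z'$ we have $\Pi_jz'\notin\Pi_j\Omega$. Therefore
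$$
|\Pi_jz+t\,\Pi_je-\Pi_jz'|\ge\kappa t\qquad(0<t<t_0).
$$
Let $G_j$ be the $\varepsilon$-neighbourhood of $\Pi_jZ'$ in $N_j$. By this inequality, the translates $G_j+(2k\varepsilon/\kappa)\Pi_je$, for integers $0\le k<\kappa t_0/(2\varepsilon)$, are pairwise disjoint. They lie in a fixed bounded set, so $|G_j|\le C\varepsilon$. Since $Z'_\varepsilon\subset\bigcap_j\Pi_j^{-1}G_j$, the result follows from (7) with optimal weights. ∎

### 2.6 Auxiliary results for the converse

#### 2.6.1 Trapped sets

A compact set $T\subset\partial\Omega$ is *trapped* if $(T+V_j)\cap\overline\Omega\subset T$ for every $j$.

**Lemma 2.9 (Isolation at every depth).** *If $T$ is trapped and two inputs agree near $T$, then their images under any MpNO over $\mathcal S$ agree near $T$.*

*Proof.* Suppose two hidden states agree on $\Omega\cap O$, where $O\supset T$ is open. The compact sets $\Pi_jT$ and $\Pi_j(\overline\Omega\setminus O)$ are disjoint. Apply Lemma 2.3 to the difference of the states, with $G=N_j\setminus\Pi_j(\overline\Omega\setminus O)$. The outputs of the $j$th branch then agree on $\Omega\cap\Pi_j^{-1}G$, and $\Pi_j^{-1}G$ is a neighbourhood of $T$. All other operations are pointwise, and there are finitely many branches and layers. ∎

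#### 2.6.2 The dual program and finite digit sets

**Lemma 2.10 (Dual subspaces).** *There are $M\ge1$ and subspaces $W_1,\dots,W_M\subset\mathbb R^d$ such that*
$$
\sum_i\dim W_i\ge M(d-\beta),\qquad\sum_i\dim\Pi_jW_i\le M(\dim N_j-1)\quad(1\le j\le J).
$$

*Proof.* The program dual to (1) has a rational optimal solution. Clearing its denominators gives an integer $M\ge1$ and a finite list of subspaces $E_i$, with repetitions, such that
$$
\sum_i\dim E_i\le M\beta,\qquad\sum_i\dim(E_i\cap N_j)\ge M\quad(1\le j\le J).\tag{8}
$$
Replace an incomparable pair $E,E'$ in the list by $E+E',\,E\cap E'$. This preserves the first sum and does not decrease the others. It strictly increases $\sum_i(\dim E_i)^2$, so after finitely many replacements the list is a chain $E_1\supset E_2\supset\cdots$.

Pad the chain with zero subspaces and keep its first $M$ members. Then (8) still holds. Indeed, if $E_{M+1}\cap N_j=\{0\}$, the discarded members contributed nothing to the $j$th sum. Otherwise each retained member contributes at least one. Now take $W_i=E_i^\perp$. ∎

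From here on, put $\Pi_0=I_d$ and $N_0=\mathbb R^d$.

**Lemma 2.11 (Finite models of the subspaces).** *For each $\epsilon>0$ there are $q\ge2$ and finite sets $\mathcal D_i\subset W_i$ with $\#\mathcal D_i=q^{\dim W_i}$ such that, for $0\le j\le J$ and every subspace $F$,*
$$
\#\big(\Pi_j(\mathcal D_i-\mathcal D_i)\cap F\big)\le q^{(1+\epsilon)\dim(\Pi_jW_i\cap F)} .
$$

*Proof.* Fix a basis of each $W_i$. Let $\theta_1,\dots,\theta_g$ list all coordinates of the images of these basis vectors under $\Pi_0,\dots,\Pi_J$. Let $\Gamma_k\subset\mathbb R$ be the additive group generated by the monomials of degree at most $k$ in these numbers. It is free abelian, of rank $\nu_k$ between $1$ and $(k+1)^g$. Since this growth is polynomial, $\nu_{k+1}<(1+\epsilon)\nu_k$ for some $k$.

Fix bases of $\Gamma_k$ and $\Gamma_{k+1}$. Let $\mathsf A\subset\Gamma_k$ consist of the elements with coefficients in $\{1,\dots,H\}$, and put $q=H^{\nu_k}$. Let $\mathcal D_i$ consist of the combinations of the basis of $W_i$ with coefficients in $\mathsf A$.

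Multiplication by $\theta_l$ is a homomorphism $\Gamma_k\to\Gamma_{k+1}$. Hence all coordinates of all vectors in the sets $\Pi_j(\mathcal D_i-\mathcal D_i)$ lie in one set $\mathsf A'$ of at most $(CH)^{\nu_{k+1}}$ elements, with $C$ independent of $H$. For large $H$ this number is at most $q^{1+\epsilon}$. A subspace of dimension $m$ projects injectively onto some $m$ coordinates, so it contains at most $(\#\mathsf A')^m$ points of $(\mathsf A')^d$. ∎

#### 2.6.3 A Lipschitz domain with a large trapped set

**Proposition 2.12 (Nearly extremal domains).** *For each $\epsilon>0$ there is a bounded Lipschitz domain with a trapped set $T$ carrying a probability measure $\mu$ such that $\mu(\mathbb B(x,t))\le Ct^\delta$ for all $x,t$, where $\delta\ge(d-\beta)/(1+3\epsilon)$.*

*Proof.* Take $M$, $W_i$, $q$ and $\mathcal D_i$ from the two preceding lemmas.

*Step 1: a transversal direction.* For $0\le j\le J$, let $\mathcal F_j$ be the finite collection of subspaces of $N_j$ spanned by subsets of $\bigcup_i\Pi_j(\mathcal D_i-\mathcal D_i)$. Choose a unit vector $e$ such that $\Pi_je\notin F$ whenever $j\ge1$, $F\in\mathcal F_j$ and $F\ne N_j$. This excludes only finitely many proper subspaces of $\mathbb R^d$. In particular, $\Pi_je\ne0$.

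For $j\ge1$, let $\Lambda_j$ be the orthogonal projection in $N_j$ with kernel $\mathbb R\Pi_je$. Let $\Lambda_0=I_d$. Then
$$
\sum_{i=1}^M\dim(\Pi_jW_i\cap F)\le M\dim\Lambda_jF\qquad(0\le j\le J,\ F\in\mathcal F_j).\tag{9}
$$
For $j\ge1$ and $F=N_j$ this is Lemma 2.10. In all other cases $\Lambda_j$ is injective on $F$, and (9) is immediate.

*Step 2: separating the digits.* Let $L$ be a large integer, and extend the list $\mathcal D_i$ periodically to $1\le i\le ML$. Let $t_1,\dots,t_{ML}$ be independent and uniform on $[0,1]$. Put $\eta=q^{-(1+2\epsilon)ML}$.

Fix $j$, and consider a nonzero tuple $(u_i)$ with $u_i\in\Pi_j(\mathcal D_i-\mathcal D_i)$. Let $F\in\mathcal F_j$ be its span and $m=\dim\Lambda_jF$. The left side of (9) is positive, so $m\ge1$. Select $m$ linearly independent vectors among the $\Lambda_ju_i$, and condition on the other coefficients. This gives
$$
\mathbb P\Big(\Big|\sum_it_i\Lambda_ju_i\Big|\le\eta\Big)\le C\eta^m .
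$$
The selected vectors come from a fixed finite set, so $C$ is independent of the tuple and of $L$.

By Lemma 2.11 and (9), at most $q^{(1+\epsilon)MLm}$ tuples have span $F$. Summing over tuples and over the finitely many pairs $(j,F)$, the probability that any of these events occurs is at most $C'q^{-\epsilon ML}$. For large $L$ we can therefore fix coefficients for which none occurs.

Set $\mathcal D=\sum_it_i\mathcal D_i$. The case $j=0$ shows that the representations in this sum are unique. Thus
$$
\#\mathcal D\ge q^{ML(d-\beta)},\qquad\operatorname{diam}\mathcal D\le C''L.
$$
Moreover, for $y,y'\in\mathcal D$ and $0\le j\le J$,
$$
\Pi_j(y-y')=0\qquad\text{or}\qquad|\Lambda_j\Pi_j(y-y')|>\eta.\tag{10}
$$

*Step 3: the self-similar set.* Put $\lambda=q^{-(1+3\epsilon)ML}$. Take $L$ so large that also $\lambda\le1/2$ and $4\lambda C''L\le\eta$. Define
$$
T=\Big\{\sum_{k\ge0}\lambda^ky_k:\ y_k\in\mathcal D\Big\},
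$$
and let $\mu$ be the law of this sum for independent uniform digits.

Let $z,z'\in T$ have digits $y_k,y_k'$, and suppose $k$ is the first index with $\Pi_j(y_k-y_k')\ne0$. By (10) and the choice of $\lambda$,
$$
|\Lambda_j\Pi_j(z-z')|\ge\tfrac12\eta\lambda^k,\qquad|\Pi_j(z-z')|\le2C''L\lambda^k.
$$
If there is no such index, then $\Pi_j(z-z')=0$. Hence for some $c>0$,
$$
|\Lambda_j\Pi_j(z-z')|\ge c\,|\Pi_j(z-z')|\qquad(z,z'\in T,\ 1\le j\le J).\tag{11}
$$
The case $j=0$ shows that points of $T$ in a ball of radius $\eta\lambda^k/4$ share their digits up to index $k$. This gives the required bound on $\mu$, with
$$
\delta=\frac{\log\#\mathcal D}{\log(1/\lambda)}\ge\frac{d-\beta}{1+3\epsilon}.
$$

*Step 4: the domain.* For $j\ge1$ we have $\Lambda_j\Pi_je=0$ and $\Pi_je\ne0$. So a sufficiently narrow open circular cone $\mathsf C$ about $e$ satisfies
$$
|\Lambda_j\Pi_jy|<c\,|\Pi_jy|\qquad(0\ne y\in\overline{\mathsf C},\ 1\le j\le J).\tag{12}
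$$
Define
$$
\Omega=(T+\mathsf C)\cap\{x:x\cdot e<R\}.
$$
For large $R$, this bounded open set is a union of convex truncated cones that all contain $\mathbb B((R-2)e,1)$. It is therefore star-shaped with respect to a ball, and hence is a Lipschitz domain [11, §1.1.8]. Also $T\subset\overline\Omega\subset T+\overline{\mathsf C}$.

Suppose $z'+y\in z+V_j$, where $z,z'\in T$ and $y\in\overline{\mathsf C}$. Then $\Pi_jy=\Pi_j(z-z')$, and (11) and (12) force $y=0$. This proves both $T\cap\Omega=\emptyset$ and $(T+V_j)\cap\overline\Omega\subset T$. ∎

**Remark 2.13.** For the three coordinate axes in $\mathbb R^3$, an explicit set already obstructs $H^1$ approximation. Let $T$ be the product of three copies of $\{\sum_k\epsilon_k7^{-k}:\epsilon_k\in\{0,1\}\}$, and let $e$ be parallel to $(1,2,4)$. The ratio of two nonzero coordinates of $z-z'$ has modulus in $\bigcup_{k\in\mathbb Z}7^k[5/7,7/5]$. This set stays away from $2$ and $4$, so (11) holds and Step 4 applies. Here $\delta=\log8/\log7>1$.

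## 3 Universal approximation by non-free metaplectic neural operators

The family $\mathcal S$ is again arbitrary, and $X$ is any of the input spaces of Section 2.1. In negative statements we use only the first input and output channels. The *averaging operator* sends $a$ to the constant function $|\Omega|^{-1}\int_\Omega a$. We begin with a fixed domain.

**Theorem 3.1.** *Let $\Omega$ be a bounded Lipschitz domain with blind set $Z$.*

(i) *Suppose that $\bigcap_jN_j=\{0\}$, and let $Y_Z$ be the closure in $Y$ of the restrictions of $C_c^\infty(\mathbb R^d\setminus Z;\mathbb R^{d_u})$. Reduced MpNOs approximate every continuous $\mathcal G:X\to Y_Z$ uniformly on compact sets. In particular, $\mathcal S$ is $H^r$-universal if $Z$ is $r$-null, and is universal for every $Y$ if $Z$ is empty.*

(ii) *Let $T$ be trapped. If $T$ is not $r$-null, MpNOs over $\mathcal S$ fail to approximate the averaging operator in $H^r$ on a set of two smooth inputs. If $T$ is nonempty, the same holds in $C^0$.*

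*Proof.* (i) Fix $K$ and $\varepsilon$. Cover the compact set $\mathcal G(K)$ by finitely many balls of radius $\varepsilon/2$ centred at test functions $\psi_i$ supported away from $Z$. Let $(c_i)$ be a continuous partition of unity on $K$ subordinate to their preimages. Then
$$
\sup_{a\in K}\Big\|\mathcal G(a)-\sum_ic_i(a)\psi_i\Big\|_Y\le\varepsilon/2 .
$$
By Proposition 2.7, $\sum_ic_i\psi_i\in\mathcal A^{d_u}$. Lemma 2.6(ii) supplies the network.

(ii) Choose $a_1\in C_c^\infty(\Omega)$ with average one. The averaging operator takes values differing by the constant $1$ at $a_1$ and $0$. By Lemma 2.9, $\mathcal N(a_1)-\mathcal N(0)$ vanishes near $T$ for every network $\mathcal N$. If $T\ne\emptyset$, the $C^0$ error is therefore at least $1/2$ at one of the two inputs.

Now let $0\ne\nu\in H^{-r}(\mathbb R^d)$ be supported in $T$. After multiplication by a test function, we may assume that $\langle\nu,1\rangle=1$ and that $\nu$ is supported in one of the sets $O$ in (2). Choose $0\le\phi\in C_c^\infty(\mathbb B(e,\kappa))$ with integral one, and put $\phi_t=t^{-d}\phi(\cdot/t)$. For small $t$, the function $\nu*\phi_t$ lies in $C_c^\infty(\Omega)$, has integral one, and is supported within distance $(1+\kappa)t$ of $T$. It converges to $\nu$ in $H^{-r}(\mathbb R^d)$ as $t\to0$. Hence
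$$
\ell(u)=\lim_{t\to0}\int_\Omega u\,(\nu*\phi_t)\tag{13}
$$
is a bounded functional on $H^r(\Omega)$. It satisfies $\ell(1)=1$ and annihilates functions vanishing near $T$. The $H^r$ error is thus at least $1/(2\|\ell\|)$ at one of the two inputs. ∎

Assume that the kernels have trivial intersection. On a $C^1$ domain, some $V_j$ is transversal to the boundary at each boundary point, so $Z$ is empty. On a strictly convex domain $Z$ is itself trapped, so $H^r$-universality is equivalent to $Z$ being $r$-null. When fibres run along the boundary, as on a box, Theorem 3.1 need not decide the question for that particular domain. No such gap remains in the statement about all domains.

**Theorem 3.2.** *Let $\mathcal S$ be any finite family of symplectic matrices.*

(i) *For real $r\ge0$, the family is $H^r$-universal on every bounded Lipschitz domain if and only if*
$$
\bigcap_j\ker B_j=\{0\}\qquad\text{and}\qquad2r\le\beta(\mathcal S).
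$$

(ii) *For $r\in\mathbb N_0$, it is $C^r$-universal on every bounded Lipschitz domain if and only if some $S_j$ is free.*

*In the positive cases, reduced MpNOs suffice. In the negative cases, there is a domain on which the averaging operator cannot be approximated on two smooth inputs.*

*Proof.* If some $S_j$ is free, then $N_j=\{0\}$, $\beta=\infty$, and $Z$ is empty for every domain. Theorem 3.1(i) gives both assertions. Assume from now on that no $S_j$ is free.

Proposition 2.12 provides a domain with a nonempty trapped set. Theorem 3.1(ii) then completes the proof of (ii).

Suppose $0\ne\xi\in\bigcap_jN_j$. Choose a half-space $\{x\cdot\xi>t\}$ whose boundary meets $\Omega$, and an input $a_1\in C_c^\infty(\Omega)$ of average one that vanishes on this half-space. The half-space is a union of fibres for every $j$. By Lemma 2.3, $\mathcal N(a_1)$ and $\mathcal N(0)$ agree on its intersection with $\Omega$ for every network. So approximation of the average fails even in $L^2$.

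It remains to consider kernels with trivial intersection. If $2r\le\beta$, Proposition 2.8 and Lemma 2.2(i) show that the blind set of every bounded Lipschitz domain is $r$-null. Theorem 3.1(i) gives universality.

If $2r>\beta$, choose $\epsilon>0$ with $(d-\beta)/(1+3\epsilon)>d-2r$. By Lemma 2.2(ii), the measure of Proposition 2.12 belongs to $H^{-r}(\mathbb R^d)$. The corresponding trapped set is not $r$-null, and Theorem 3.1(ii) applies. ∎

**Corollary 3.3 (The threshold for a given rank).** *Let $1\le k<d$. There is a finite family with $\operatorname{rank}B_j\le k$ for all $j$ that is $H^r$-universal on every bounded Lipschitz domain if and only if*
$$
r\le\frac d{2(d-k)}.
$$
*The $d$ partial Fourier transforms in $k$ cyclically consecutive variables attain this bound.*

*Proof.* The constraint $E=\mathbb R^d$ in (1) gives $\beta\le d/(d-k)$. For the stated transforms, $N_j$ is spanned by the untransformed coordinate vectors. These kernels have trivial intersection, and $\sum_j\Pi_j=(d-k)I_d$. If $\Pi_E$ is the orthogonal projection onto $E$, then
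$$
\sum_j\dim(E\cap N_j)\le\sum_j\operatorname{tr}(\Pi_E\Pi_j)=(d-k)\dim E .
$$
So the weights $\alpha_j=1/(d-k)$ are feasible and $\beta=d/(d-k)$. Apply Theorem 3.2. ∎

**Corollary 3.4 (Dirichlet and Neumann problems).** *Suppose that the kernels have trivial intersection and that $\operatorname{rank}B_j<d/2$ for all $j$. Consider the solution operators $L^2(\Omega)\to H^1(\Omega)$ of $u-\Delta u=a$ with homogeneous boundary conditions. On every bounded Lipschitz domain, reduced MpNOs approximate the Dirichlet solution operator uniformly on compact sets. On some bounded Lipschitz domain, MpNOs over $\mathcal S$ cannot approximate the Neumann solution operator.*

*Proof.* The Dirichlet operator takes values in $H^1_0(\Omega)\subset Y_Z$, so Theorem 3.1(i) applies.

The rank bound gives $\beta<2$. Take a domain from Proposition 2.12 with $\delta>d-2$. In (13), let $\nu$ be $\mu$ times a nonnegative test function, so that $\ell$ is a positive functional on $H^1(\Omega)$. Let $0\le a_1\in C_c^\infty(\Omega)$ have average one.

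The Neumann heat semigroup preserves positivity and maps $L^2$ boundedly into $L^\infty$ at positive times [6, §2.4]. Together with the Poincaré inequality, this gives $e^{t\Delta}a_1\to1$ in $L^\infty$ as $t\to\infty$. Hence the Neumann solution $u=\int_0^\infty e^{-t}e^{t\Delta}a_1\,dt$ is bounded below by a positive constant, and $\ell(u)>0$. By Lemma 2.9, every network has $H^1$ error at least $\ell(u)/(2\|\ell\|)$ at one of the inputs $0$ and $a_1$. ∎
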